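\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tab}{\mathsf{Table}}

\title{On comparing finite models under link and point deletion:\\ a short proof of the PSPACE bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Gupta and Li studied four notions of bisimulation for modal logics that delete links or points, and gave a PSPACE upper bound for deciding them on finite models. We prove this bound by one short argument that covers all four notions. The algorithm prunes a table of pairs of points and calls itself only when something is deleted.
\end{abstract}

\section{Introduction}

In some games on graphs the board shrinks during play. The traveller in the sabotage game \cite{sabotage} loses edges to an opponent, and the traveller in the poison game \cite{poison} loses access to vertices. Each kind of loss has a modal logic: sabotage modal logic \cite{sml} for edges, and the modal logic of stepwise removal \cite{mlsr} for vertices. Both have undecidable satisfiability problems and PSPACE-complete model checking problems \cite{lr,mlsr}.

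Ghosh, Gupta and Li \cite{ggl} took up a third problem, that of deciding whether two finite pointed models are bisimilar. Their main complexity result places it in PSPACE for link deletion and for point deletion, each in a plain and a generalized form \cite[Theorems 10, 21, 23, 24 and the end of Appendix B]{ggl}. Their algorithms examine one pair of points at a time and carry a list of visited pairs to cope with cycles. Correctness is argued by nested inductions, separately for links and for points, and the generalized forms are treated by analogy. They later extended the study to other model-changing logics \cite{ggl2}. Our comparisons concern the April 2021 version \cite{ggl}; we have not checked them against the later article.

Our proof compares all pairs of points of two models at once. A move along an edge then becomes a look-up in a table, and so does the extra condition in the generalized notions. Only a deletion needs a recursive call, and deletions run out. No list of visited pairs is needed, nor any analysis of cycles or counting of edges and points.

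The ingredients are classical. Pruning a relation until it is a bisimulation is the naive algorithm for ordinary bisimilarity (see \cite{ks}), and its justification is Park's greatest fixed point view of bisimilarity \cite{park}. Solving a fixed point problem block by block is familiar from model checking \cite{cs}, and recomputing answers is the usual way to save space. Our contribution is to combine them for this problem. The proof uses no result from these papers or from \cite{ggl}.

Section 2 recalls the logics and puts their bisimulations in a common form. Section 3 contains the theorem and its entire proof. Section 4 relates the argument to the algorithms and formulas of \cite{ggl}.

\section{On the four deletion logics}

A \emph{model} $M=(W_M,R_M,V_M)$ consists of a non-empty set of points, a set $R_M\subseteq W_M\times W_M$ of edges, and a valuation of propositional letters. A \emph{pointed model} is a pair $(M,w)$ with $w\in W_M$. Throughout, models and the set of letters are finite, and inputs list them explicitly. Each logic adds one operator to the basic modal language with $\lozenge$ and $\square$.

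\subsection{Logics of link deletion}

For an edge $a$, let $M-a$ be $M$ without that edge. In generalized sabotage modal logic (GSML), $\blacklozenge^{\psi}_{\chi}\varphi$ holds at $(M,w)$ if some edge $a=(x,y)$ satisfies
\[
(M,x)\models\psi,\qquad (M,y)\models\chi,\qquad (M-a,w)\models\varphi .
\]
Sabotage modal logic (SML) allows only $\psi=\chi=\top$. Its operator is written $\blacklozenge$, with dual $\blacksquare$.

\subsection{Logics of point deletion}

For a point $a$, let $M-a$ be the restriction of $M$ to $W_M\setminus\{a\}$. In the modal logic of stepwise removal (MLSR), $\langle-\psi\rangle\varphi$ holds at $(M,w)$ if some point $a\ne w$ satisfies
\[
(M,a)\models\psi,\qquad (M-a,w)\models\varphi .
\]
Point sabotage logic (PSL) allows only $\psi=\top$.

\subsection{Bisimulations}

The logics differ in which deletions $a$ are \emph{available} at $(M,w)$, and in which points $a_1,\dots,a_k$ are inspected before $a$ is deleted.

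\begin{center}
\begin{tabular}{llll}
\hline
Bisimulation & Logic & Available deletions $a$ & Inspected points\\
\hline
sabotage & SML & edges $(x,y)$ & none ($k=0$)\\
generalized sabotage & GSML & edges $(x,y)$ & $a_1=x$, $a_2=y$\\
point sabotage & PSL & points $x\neq w$ & none ($k=0$)\\
generalized point sabotage & MLSR & points $x\neq w$ & $a_1=x$\\
\hline
\end{tabular}
\end{center}

Fix one of the rows. A relation $Z$ between pointed models is a \emph{bisimulation} if the following clauses hold whenever $(M,w)\,Z\,(N,v)$.

\begin{description}
\item[Atom.] The points $w$ and $v$ satisfy the same letters.
\item[Move.] Every successor $x$ of $w$ matches some successor $y$ of $v$, and every such $y$ matches some such $x$. Here $x$ and $y$ \emph{match} if $(M,x)\,Z\,(N,y)$.
\item[Delete.] Every deletion $a$ available at $(M,w)$ matches some deletion $b$ available at $(N,v)$, and every such $b$ matches some such $a$. Here $a$ and $b$ \emph{match} if
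\[
(M-a,w)\,Z\,(N-b,v)\qquad\text{and}\qquad (M,a_i)\,Z\,(N,b_i)\quad\text{for }1\le i\le k.
\]
\end{description}

Two pointed models are \emph{bisimilar} if some bisimulation relates them. These are the four definitions of \cite[Section 2]{ggl}, with each Zig clause and its Zag clause written together.

\section{An algorithmic analysis}

For input models $M$ and $N$, put $h=|R_M|$ in the case of link deletion and $h=|W_M|-1$ in the case of point deletion. Thus $M$ admits at most $h$ successive deletions. Let $\ell$ be the length of the input.

\begin{theorem}\label{main}
For each of the four notions, bisimilarity of finite pointed models $(M,w)$ and $(N,v)$ is decidable deterministically with
\[
O\bigl((h+1)\,|W_M|\,|W_N|+\log\ell\bigr)
\]
bits of work space. In particular, all four problems are in PSPACE.
\end{theorem}

We run Algorithm 1 and accept if $(w,v)$ is in the table it returns.

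\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
$T\leftarrow W_M\times W_N$\;
\While{some pair in $T$ fails the test}{remove the first such pair from $T$\;}
\Return $T$\;
\caption{$\Tab(M,N)$}
\end{algorithm}
\medskip

\noindent The \emph{test} for a pair $(w,v)$ evaluates Atom, Move and Delete for $(M,w)$ and $(N,v)$ by exhaustive search. Statements about $Z$ are replaced by look-ups:
\begin{align}
(M,x)\,Z\,(N,y)\quad&\text{is read as}\quad (x,y)\in T,\label{same}\\
(M-a,w)\,Z\,(N-b,v)\quad&\text{is read as}\quad (w,v)\in\Tab(M-a,N-b).\label{smaller}
\end{align}
Rule \eqref{same} serves for successors and inspected points alike. Each use of \eqref{smaller} makes a fresh recursive call, reads one entry of the result, and discards the result. We take points to be natural numbers and search in lexicographic order, so that the result of a call depends only on its arguments.

Theorem \ref{main} follows from the next two lemmas.

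\begin{lemma}\label{space}
$\Tab(M,N)$ terminates within the space bound of Theorem \ref{main}.
\end{lemma}

\begin{proof}
Every recursive call deletes something from the first model, so at most $h+1$ calls are active at once. Every pass through the loop shrinks $T$, so each call performs finitely many tests. Hence the run terminates.

An active call stores its table and a constant number of points, edges and flags, which takes $O(|W_M||W_N|)$ bits. Its models need not be stored: they are the input models minus the deletions $a,b$ currently held by its ancestors. Scanning the input and the stack takes $O(\log\ell)$ further bits, shared by all calls.
\end{proof}

\begin{lemma}\label{correct}
$(w,v)\in\Tab(M,N)$ if and only if $(M,w)$ and $(N,v)$ are bisimilar.
\end{lemma}

\begin{proof}
$[\Longrightarrow]$ Define $Z$ on finite pointed models by
\[
(M',x)\,Z\,(N',y)\quad\text{iff}\quad (x,y)\in\Tab(M',N').
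\]
When a call leaves its loop, every pair in its table passes the test. At that moment $T$ is the value returned, so both \eqref{same} and \eqref{smaller} agree with this $Z$. Thus $Z$ is a bisimulation.

\smallskip
$[\Longleftarrow]$ Let $Z$ be a bisimulation with $(M,w)\,Z\,(N,v)$. In a call $\Tab(M',N')$, say that a pair $(x,y)$ is \emph{good} if $(M',x)\,Z\,(N',y)$. Tables start full, so it suffices to show that no good pair is removed anywhere in the run.

Otherwise, consider the earliest such removal, at any depth of the recursion. The pair satisfies Atom, so the test found no match for some successor or deletion. But $Z$ supplies a match. The test can have rejected it only by looking up a good pair and finding it missing. That pair was removed earlier, a contradiction.
\end{proof}

\section{Further remarks}

The proof of Theorem \ref{main} is complete, and nothing below is needed for it.

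\subsection{On the algorithms with lists}

Algorithms 1 and 3 of \cite{ggl} treat the two plain notions. A call receives two pointed models and a list $L$ of pairs, initially empty. It rejects if the numbers of edges (respectively, points) differ. It checks Atom, and checks Delete by recursive calls with the empty list. Unless its own pair is in $L$, it then checks Move: pairs in $L$ count as matches, and other pairs are examined recursively with the current pair added to $L$.

The reasoning of Section 3 also verifies these procedures. Each recursive call deletes something or enlarges $L$, so the depth is at most $(h+1)(|W_M||W_N|+1)$ and the space is polynomial. Suppose the initial call accepts, and collect the pairs of pointed models of those calls that accept together with all their ancestors. Every entry of $L$ is the pair of an ancestor that has the same models and checks Move, so the collection is a bisimulation. Conversely, bisimilar models have equally many edges (respectively, points), since deletions can be matched until one side runs out. As in Lemma \ref{correct}, there can then be no earliest rejection of a pair related by a bisimulation.

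For the generalized notions, the table removes a real difficulty. Inspected points are compared in the models \emph{before} deletion, so these comparisons do not involve smaller models. As printed, Algorithm 4 of \cite{ggl} makes them recursively with the empty list, and on two copies of a reflexive point it repeats its initial call forever. Algorithm 5 there omits the comparison. Rule \eqref{same} handles both cases without recursion.

\subsection{On expressing bisimulations}

In \cite{ggl} the upper bound is motivated by characterizing formulas, although it is not derived from them. We have not reproved that characterization, because its sabotage case fails as stated.

Take a fresh letter $p_x$ for each $x\in W_M$, let $AT_x$ be the conjunction of the original literals true at $x$, and put
\begin{align*}
E(M)&=\bigwedge_{x\in W_M}\Bigl(p_x\to AT_x\wedge\bigwedge_{xR_My}\lozenge p_y\wedge\square\bigvee_{xR_My}p_y\Bigr),\\
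G(M)&=E(M)\wedge\neg\blacklozenge^{m+1}\top\wedge
\bigwedge_{j=1}^{m}\Bigl(\bigwedge_{M'\in D_j}\blacklozenge^jE(M')\wedge\blacksquare^j\bigvee_{M'\in D_j}E(M')\Bigr).
\end{align*}
Here $m=|R_M|$, and $D_j$ is the set of models obtained from $M$ by deleting $j$ edges. Theorem 5 of \cite{ggl} asserts that $(M,s)$ and $(N,t)$ are sabotage bisimilar exactly when the fresh letters can be interpreted in $N$ so that $G(M)$ holds everywhere and $p_s$ holds at $t$.

Let $M$ have points $s,r$ and edges $(s,s),(r,r)$. Let $N$ have points $t,u$ and edges $(t,u),(u,t)$. All original letters are false everywhere. In $N$, make $p_s$ true at both points and $p_r$ true at neither. Under this valuation $E(M')$ amounts to $\lozenge\top$ if $M'$ retains the loop at $s$, and to $\square\bot$ otherwise. So $G(M)$ amounts to
\[
\lozenge\top\wedge\neg\blacklozenge^3\top
\wedge\blacklozenge\lozenge\top\wedge\blacklozenge\square\bot
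\wedge\blacksquare(\lozenge\top\vee\square\bot)
\wedge\blacklozenge^2\square\bot\wedge\blacksquare^2\square\bot,
\]
which holds at both points of $N$. Yet $(M,s)$ and $(N,t)$ are not sabotage bisimilar. Deleting $(u,t)$ leaves $t$ with a successor that is a dead end, and no deletion in $M$ does this for $s$.

\subsection{Returning to games}

Bisimilarity can be viewed as a game in which one player challenges with a move or a deletion and the other must match it. The game has exponentially many positions, but they fall into blocks, one for each pair of remaining boards. Each block has polynomial size, and a play can change blocks only polynomially often. Algorithm 1 stores one chain of blocks at a time. This accounts for the upper bound. It gives no lower bound, and we do not settle whether any of the four problems is PSPACE-hard.

\end{document}
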